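\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\bP}{\bm{P}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\zb}{\bar{\bm{z}}}
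\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Firm}{\texttt{Firm-FTL}}
\newcommand{\Sticky}{\texttt{Sticky-FTL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Firm and Sticky Leaders for Minimax Optimal Online Sparse Linear Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \textit{online sparse linear approximation}, a learner predicts each of $T$ measurement vectors by a combination of $K$ columns of a known $M\times N$ matrix. For noisy measurements of signals with a common support, Mukhopadhyay and Mukherjee proved a static regret bound whose order ranges from $M^2\ln T$, for constant signals, to $M\sqrt{T\ln T}$. We show that logarithmic regret is attainable for every signal sequence in their model, and we determine the minimax regret. Under the restricted isometry condition $\delta_{3K}\le1/3$, an efficient randomized policy has regret $\mathcal{O}(K\ln(eN/K)+K\ln(1+T/K)+\ln(1/\delta))$ with probability $1-\delta$. The dependence on $K$, $N$ and $T$ is optimal for every such matrix and every horizon. Under the original assumptions alone, a deterministic policy that seldom calls the sparse recovery routine has regret $\frac{K+\sigma_K}{2}\ln T$ plus a term of order $\ln\ln T$, where $\sigma_K<2$ is the largest $K$-sparse eigenvalue of the Gram matrix. This leading constant is optimal.
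\end{abstract}
\begin{IEEEkeywords}
Sparse Approximation, Static Regret, Minimax Regret, Follow-The-Leader (FTL), Firm Thresholding.
\end{IEEEkeywords}

\section{Introduction}
Given $\Ph\in\real^{M\times N}$ and $\by\in\real^M$, sparse linear approximation asks for a vector $\bx$ with at most $K$ non-zero entries that makes $\norm{\by-\Ph\bx}$ smallest. The problem is NP-hard~\cite{davis}. However, when $\Ph$ has the restricted isometry property (RIP), greedy methods such as IHT~\cite{iht} and HTP~\cite{htp} recover sparse signals stably. In \textit{online sparse linear approximation (OSLA)}, introduced by Mukhopadhyay and Mukherjee~\cite{source}, the measurements arrive one at a time, and the learner must commit to a sparse vector before seeing each of them. Performance is measured by the \textit{static regret}, the excess loss over the best fixed sparse vector in hindsight.

To our knowledge, the best guarantee for OSLA is~\cite[Theorem~1]{source}. It concerns noisy measurements of bounded signals with a common support, and the policy \texttt{FTASL}, which applies a recovery routine with stability constant $\kappa$ to the average of the past measurements. At a fixed confidence level, its bound is of order $\kappa^2M^2\ln T$ for a constant signal. For general signals it has a further term of order $\kappa M\sqrt{T\ln T}$, and for the lazy version of \texttt{FTASL} it becomes linear in $T$.

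Logarithmic bounds are known for several neighboring problems. Without a sparsity constraint, predicting vectors in the unit ball has minimax regret asymptotic to $\frac12\ln T$~\cite{takimoto}. Exponential weights compete with sparse vectors on arbitrary sequences~\cite{gerch}, but their predictions are not sparse. In online sparse linear regression~\cite{foster,kale,li,cao}, the responses are scalar and the features are partially observed. Polylogarithmic regret is obtained there for a fixed true parameter~\cite{kale,li}. Online hard thresholding~\cite{yang} also estimates a fixed parameter, using more than $K$ coordinates. The rate closest to ours is due to Liu and Song~\cite{liu}. For a fixed parameter and i.i.d.\ Gaussian covariates, they bound the cumulative estimation error of a thresholded Lasso by a multiple of $K(\ln N+\ln T)$. They also prove a lower bound of the form $K\ln(N/K)+K\ln(T/K)$. Their upper bound uses an entrywise error estimate for random designs, and the fact that a constant coefficient crosses the detection threshold only once. Neither is available in OSLA. Moreover, when the signal varies, an estimation error of size $t^{-1/2}$ enters the regret linearly, so accurate estimation alone only yields a bound of order $\sqrt T$.

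Our contributions are the following.
\begin{itemize}
\item\textbf{Optimal order at every horizon}: When $\delta_{3K}\le1/3$, the efficient policy \Firm{} has regret $\mathcal{O}(K\ln(eN/K)+K\ln(1+T/K)+\ln(1/\delta))$ for all signal sequences with a common support, including adaptively chosen ones (Theorem~\ref{thm:firm}).
\item\textbf{Optimal leading constant}: Under the assumptions of~\cite{source}, the meta-policy \Sticky{} has regret $\frac{K+\sigma_K}{2}\ln T$ plus lower order terms (Theorem~\ref{thm:sticky}).
\item\textbf{Matching lower bounds}: For each fixed matrix, no policy improves on the above order in $K,N,T$ or on the above constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

\textit{Organization of paper:} Section~\ref{sec:policies} formulates the problem and develops the two policies. Section~\ref{sec:analysis} gives the regret bounds and the running times, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

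\textit{Preliminaries and Notations:} The letter $c$ denotes positive absolute constants, which may change between occurrences. The symbols $\mathcal{O}$ and $\Theta$ hide only absolute constants. We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, $\norm{\cdot}$ for the Euclidean norm, and $\bG=\Ph^\top\Ph$. For $S\subset[N]$, the vector $\bv_S$ is $\bv$ with the entries outside $S$ set to zero, $\Ph_S$ is the column submatrix, and $\bP_S$ is the orthogonal projection onto its range. The restricted isometry constant and the largest sparse eigenvalue are
\[
\delta_k=\max_{|S|=k}\norm{\Ph_S^\top\Ph_S-\bI}_{2\to2},\qquad
\sigma_K=\max_{|S|=K}\norm{\Ph_S}_{2\to2}^2\le1+\delta_K .
\]
We assume $\delta_K<1$ throughout (the proof in~\cite{source} assumes $\delta_{2K}<1$), and $N\ge3K$ whenever $\delta_{3K}$ appears.

\section{Proposed Online Policies for OSLA}\label{sec:policies}
\subsection{Problem formulation}
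Let $\mathcal{B}_K^N$ be the set of vectors in $\real^N$ with at most $K$ non-zero entries.\footnote{Asking for exactly $K$ non-zero entries changes nothing essential. The infimum defining $\OPT$ is the same, and predictions can be perturbed by arbitrarily small amounts.} In round $t$ the learner chooses $\bx_t\in\mathcal{B}_K^N$, possibly at random. It then observes $\by_t$ and pays $f_t(\bx_t)$, where $f_t(\bx)=\frac12\norm{\by_t-\Ph\bx}^2$. The static regret is
\begin{equation}
R_T=\sum_{t=1}^Tf_t(\bx_t)-\OPT,\qquad \OPT=\min_{\bx\in\mathcal{B}_K^N}\sum_{t=1}^Tf_t(\bx).
\end{equation}
We put $\bY_t=\sum_{s\le t}\by_s$ and $\bb_t=\bY_t/t$, with $\bY_0=\bb_0=\bm0$.

\subsection{Algorithm Development}
Following the leader works well when the leader moves slowly~\cite{kalai}. A sparse leader jumps whenever its support changes, and a varying signal can cause many such changes. Our first policy smooths the jumps, and our second makes them rare.

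\paragraph{The firm leader}
For $\bv\in\real^N$ and $\lambda>0$, define $(\bx,\bp)=\mathcal{T}_\lambda(\bv)$ by
\begin{equation}\label{eq:T}
p_i=\min\Big\{1,\Big(\frac{|v_i|}{\ell}-1\Big)_+\Big\},\qquad
x_i=\sgn(v_i)\min\{|v_i|,\,2(|v_i|-\ell)_+\},
\end{equation}
where the \emph{level} $\ell$ is the smallest number $\ell\ge\lambda$ for which $\norm{\bp}_1\le K$. By continuity, $\norm{\bp}_1=K$ if $\ell>\lambda$. Both $\bx$ and $\bp$ have support $S=\{i:|v_i|>\ell\}$.

The excess $d=|S|-K$ may be positive, so we round. If $d\le0$, let $\texttt{Round}(\bx,\bp)=\bx$. Otherwise put
\begin{equation}\label{eq:q}
Q=\sum_{i\in S}(1-p_i)\ge d,\qquad q_i=\frac dQ(1-p_i)\quad(i\in S).
\end{equation}
Partition $[0,d)$ into consecutive half-open intervals of lengths $q_i$, and draw $U$ uniformly from $[0,1)$. Set $x_i$ to zero if its interval contains one of $U,U+1,\dots,U+d-1$, and replace it by $x_i/(1-q_i)$ otherwise. Since $q_i<1$, exactly $d$ entries are deleted, and entry $i$ is deleted with probability $q_i$. The result $\texttt{Round}(\bx,\bp)$ is therefore always $K$-sparse, and its mean is $\bx$.

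Algorithm~\ref{alg:firm} runs IHT with $\mathcal{T}_\lambda$ in place of hard thresholding and rounds the output. For a confidence parameter $\delta\in(0,1)$, it uses
\begin{equation}\label{eq:params}
L_t=K\ln\frac{eN}{K}+\ln\frac{4t}{\delta},\quad n_t=\lceil L_1\rceil+t,\quad
\lambda_t=48\sqrt{\frac{L_t}{Kn_t}},\quad \tau_t=\lceil3\ln n_t\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Follow-The-Firm-Leader} (\Firm)}\label{alg:firm}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,\Ph,\delta$. \textbf{Initialize:} $\bx=\bm0$.
\For{$t=1,2,\dots$}
\For{$j=1,\dots,\tau_t$}
\State $\bv\gets\bx+\Ph^\top(\bY_{t-1}/n_t-\Ph\bx)$, \quad $(\bx,\bp)\gets\mathcal{T}_{\lambda_t}(\bv)$
\EndFor
\State $(\xb_t,\bp_t,\bv_t)\gets(\bx,\bp,\bv)$
\State Predict $\bx_t=\texttt{Round}(\xb_t,\bp_t)$ and observe $\by_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The map $\mathcal{T}_\lambda$ is associated with the penalty
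\begin{equation}\label{eq:H}
H_\lambda(\bx,\bp)=\tfrac14V(\bx,\bp)+\lambda^2\norm{\bp}_1,\qquad
V(\bx,\bp)=\sum_{i:p_i>0}x_i^2\Big(\frac1{p_i}-1\Big),
\end{equation}
defined on $\mathcal{D}=\{(\bx,\bp):\bp\in[0,1]^N,\ \norm{\bp}_1\le K,\ \supp\bx\subset\supp\bp\}$.

These ingredients are known. At a fixed level, \eqref{eq:T} is firm thresholding~\cite{gao}, the proximal map of the minimax concave penalty~\cite{zhang}. The form~\eqref{eq:H} is a perspective relaxation~\cite{dong}, and versions with a cardinality constraint have been studied offline as quadratic envelopes~\cite{carlsson,olsson}. The rounding is systematic sampling~\cite{madow}; see~\cite{barnes} for unbiased sparsification in general. The new step is in the regret analysis. Following the penalized leader earns a credit of $V/4$ per round, and we show that under the RIP this credit pays for the rounding, up to a small noise term.

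\paragraph{The sticky leader}
Let $\texttt{ALG}(\bb,K,\Ph,\tau)$ be the output of $\tau$ iterations of a sparse recovery routine on the input $\bb$. Algorithm~\ref{alg:sticky} follows the exact leader on a working support $S$. It calls \texttt{ALG} only when a test with threshold $\vartheta$ fails, and it finds a suitable $\vartheta$ by the usual doubling trick. It is deterministic and does not need to know $\kappa$, $\delta$ or $T$.

\begin{algorithm}[t]
\caption{\textsc{Follow-The-Sticky-Leader} (\Sticky) \textsc{Meta-Policy}}\label{alg:sticky}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,\Ph$, \texttt{ALG}. \textbf{Initialize:} $S=\emptyset$, $\vartheta=1$.
\For{$t=1,2,\dots$}
\State Predict the $\bx_t$ supported in $S$ with $\Ph\bx_t=\bP_S\bb_{t-1}$, and observe $\by_t$
\While{$\max\{\norm{(\bI-\bP_S)\bY_t},\norm{\by_t}\}>\vartheta\sqrt t$}
\If{$|S|<K$}
\State $\hat{\bz}\gets\texttt{ALG}(\bb_t,K,\Ph,\lceil\log_2(t+1)\rceil)$
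\State Add to $S$ an index $i\notin S$ with the largest $|\hat z_i|$
\Else
\State $S\gets\emptyset$, \quad $\vartheta\gets2\vartheta$
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
\paragraph{Regret Analysis}
We use the two assumptions of~\cite{source}, with the first relaxed to allow adaptive signals.

\noindent\emph{Assumption 1} (\textbf{Realizability}): There is a fixed unknown set $\Lambda$ of size $K$ such that
\begin{equation}
\by_t=\Ph\bu_t+\bw_t,\qquad \supp\bu_t\subset\Lambda,\qquad\norm{\bu_t}\le1,\qquad\bw_t\sim\mathcal{N}(\bm0,\bI).
\end{equation}
The signal $\bu_t$ may depend on the earlier rounds. Precisely, let $\mathcal{G}_t$ be the $\sigma$-field generated by rounds $1,\dots,t-1$ and by $\bu_t$. Then $\mathcal{G}_t$, $\bw_t$ and the learner's random draw in round $t$ are independent.

\noindent\emph{Assumption 2} (\textbf{Algorithmic stability}): There is $\kappa>0$ such that, for all $\bu\in\mathcal{B}_K^N$, $\be\in\real^M$ and $\tau\ge1$,
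\begin{equation}
\norm{\texttt{ALG}(\Ph\bu+\be,K,\Ph,\tau)-\bu}\le2^{-\tau}\norm{\bu}+\kappa\norm{\be}.
\end{equation}

We write $\bW_t=\sum_{s\le t}\bw_s$ and $\bz_t^\star=\frac1t\sum_{s\le t}\bu_s$, with $\bW_0=\bm0$ and $\bz_0^\star=\bm0$. The variation of the signal is measured by
\begin{equation}
\Gamma_T=\sum_{t=1}^T\frac{\gamma_t^2}{t},\qquad\gamma_t=\norm{\Ph(\bu_t-\bz_{t-1}^\star)}.
\end{equation}

\noindent\textbf{Regret Decomposition}: For \Firm, let $V_t=V(\xb_t,\bp_t)$. Then
\begin{equation}\label{eq:dec1}
\begin{split}
R_T={}&\underbrace{\sum_{t=1}^Tf_t(\bz_T^\star)-\OPT}_{A}
+\underbrace{\sum_{t=1}^T\Big[f_t(\xb_t)+\frac{V_t}4-f_t(\bz_T^\star)\Big]}_{B}\\
&+\underbrace{\sum_{t=1}^T\Big[f_t(\bx_t)-f_t(\xb_t)-\frac{V_t}4\Big]}_{C}.
\end{split}
\end{equation}
The term $A$ also appears in~\cite{source}.

For \Sticky, let $S_t$ and $\vartheta_t$ be the values of $S$ and $\vartheta$ at the start of round $t$. Put
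\begin{equation}\label{eq:OPTS}
\OPT_t(S)=\min_{\supp\bx\subset S}\sum_{s\le t}f_s(\bx)=\frac12\sum_{s\le t}\norm{\by_s-\bb_t}^2+\frac{\norm{(\bI-\bP_S)\bY_t}^2}{2t},
\end{equation}
and $\OPT_0(S)=0$. The update formula for a sum of squared deviations gives
\[
\OPT_t(S)-\OPT_{t-1}(S)=\frac12\norm{(\bI-\bP_S)\by_t}^2+\frac{t-1}{2t}\norm{\bP_S(\by_t-\bb_{t-1})}^2 .
\]
The loss $f_t(\bx_t)$ equals the same expression with $S=S_t$ and with $\frac12$ in place of $\frac{t-1}{2t}$. Summing over $t$, we obtain
\begin{equation}\label{eq:dec2}
\begin{split}
R_T={}&\underbrace{\sum_{t=1}^T\frac{\norm{\bP_{S_t}(\by_t-\bb_{t-1})}^2}{2t}}_{D}\\
&+\underbrace{\sum_{t=1}^T\big[\OPT_t(S_t)-\OPT_t(S_{t+1})\big]+\OPT_T(S_{T+1})-\OPT}_{E}.
\end{split}
\end{equation}
The next two lemmas bound these five terms. They are proved in Appendices~\ref{app:firm} and~\ref{app:sticky}.

\begin{lem}\label{lem:ABC}
Let Assumption 1 hold and $\delta_{3K}\le1/3$. With probability at least $1-\delta$, \Firm{} satisfies, for all $T\ge1$, $\norm{\bx_T}\le187$ and
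\[
A\le6L_T,\qquad \max\{B,C\}\le c\big(L_T+K\ln(1+T/K)\big).
\]
\end{lem}

\begin{lem}\label{lem:DE}
Let Assumptions 1 and 2 hold. Fix $T\ge1$ and $\delta\in(0,1)$, and put $m_T(\delta)=3M+8\ln\big(2\log_2(4T)/\delta\big)$. With probability at least $1-\delta$, \Sticky{} satisfies
\[
D\le\frac K2\ln T+\frac{\Gamma_T}2+c\,m_T(\delta),\qquad E\le384K^2(1+\kappa)^2m_T(\delta),
\]
and $\vartheta_{T+1}^2\le64K(1+\kappa)^2m_T(\delta)$. Moreover, $\Gamma_T\le\sigma_K(3+\ln T)$ always.
\end{lem}

Our main results are the following.

\begin{theorem}\label{thm:firm}
Let Assumption 1 hold and $\delta_{3K}\le1/3$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, the regret of \Firm{} satisfies
\begin{equation}
R_T\le c\left(K\ln\frac{eN}K+K\ln\Big(1+\frac TK\Big)+\ln\frac1\delta\right).
\end{equation}
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:ABC} into~\eqref{eq:dec1}. The term $\ln T$ in $L_T$ is at most $\ln K+\ln(1+T/K)$, so it is absorbed by the others.
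\end{proof}

\begin{theorem}\label{thm:sticky}
Let Assumptions 1 and 2 hold. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the regret of \Sticky{} satisfies both
\begin{align}
R_T&\le\frac K2\ln T+\frac{\Gamma_T}2+cK^2(1+\kappa)^2m_T(\delta),\label{eq:sticky1}\\
R_T&\le\frac{K+\sigma_K}2\ln T+cK^2(1+\kappa)^2m_T(\delta).\label{eq:sticky2}
\end{align}
\end{theorem}
\begin{proof}
Inserting Lemma~\ref{lem:DE} into~\eqref{eq:dec2} gives~\eqref{eq:sticky1}. The bound on $\Gamma_T$ and $\sigma_K<2$ then give~\eqref{eq:sticky2}.
\end{proof}

Let $R_T^\star=\inf\sup\EE R_T$ be the minimax regret for the given $\Ph$. The infimum is over all randomized policies, efficient or not, and the supremum is over all supports and signals obeying Assumption 1. The following lower bounds are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $T\ge1$ and $\varepsilon\in(0,1]$,
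\begin{equation}\label{eq:lower}
R_T^\star\ge\frac{K+(1-\varepsilon)^3\sigma_K}{2}\,\ln\left(1+\frac{\varepsilon^2(1-\delta_K)T}{\pi^2K}\right).
\end{equation}
This holds even if only deterministic signal sequences are allowed, and for $\varepsilon=1$ even if only constant ones are. If $\delta_{3K}\le1/3$, then also $R_T^\star\ge cK\ln(eN/K)$.
\end{theorem}

\begin{cor}\label{cor:minimax}
(a) If $\delta_{3K}\le1/3$, then for all $T\ge1$,
\[
R_T^\star=\Theta\big(K\ln(eN/K)+K\ln(1+T/K)\big).
\]
(b) If some routine satisfies Assumption 2, then $\big|R_T^\star-\frac{K+\sigma_K}2\ln T\big|/\ln\ln T$ stays bounded as $T\to\infty$ with $\Ph$ and $K$ fixed.
\end{cor}
\begin{proof}
(a) The lower bound is Theorem~\ref{thm:lower} with $\varepsilon=1$. For the upper bound, run \Firm{} with $\delta=1/(2T^2)$, but predict $\bm0$ whenever $\norm{\bx_t}>187$. On the event of Lemma~\ref{lem:ABC} this changes nothing. In all cases,
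\begin{equation}\label{eq:zero}
R_T=\sum_{t=1}^T[f_t(\bx_t)-f_t(\bm0)]+\max_{|S|\le K}\frac{\norm{\bP_S\bY_T}^2}{2T}.
\end{equation}
Each summand has second moment $\mathcal{O}(1)$, because $\Ph\bx_t$ and $\Ph\bu_t$ are bounded and independent of $\bw_t$. The last term has root mean square $\mathcal{O}(T+K\ln(eN/K))$, by the tail bound~\eqref{eq:Pi} below. By the Cauchy--Schwarz inequality, the failure event contributes $\mathcal{O}(K\ln(eN/K))$ to $\EE R_T$.

(b) \Sticky{} does not depend on $\delta$, so we may integrate~\eqref{eq:sticky2} over $\delta\in(0,1)$. For the lower bound, take $\varepsilon=1/\ln T$ in~\eqref{eq:lower}.
\end{proof}

\noindent\textbf{Discussion}:
\begin{enumerate}
\item For general signals, Theorem~\ref{thm:sticky} replaces the growth $\kappa M\sqrt{T\ln T}$ in~\cite{source} by $\frac{K+\sigma_K}2\ln T$, with no additional hypothesis.
\item For a constant signal, $\Gamma_T\le2$. The coefficient of $\ln T$ then falls from order $\kappa^2M^2$ to $K/2$, which is optimal by~\eqref{eq:lower} with $\varepsilon=1$.
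\item The remainder in Theorem~\ref{thm:sticky} can dominate at short horizons. Theorem~\ref{thm:firm} has no such term and does not involve $M$. It requires randomization and $\delta_{3K}\le1/3$ in place of Assumption 2. For comparison, the contraction factor $(2\delta_{3K}^2/(1-\delta_{2K}^2))^{1/2}$ proved for HTP in~\cite{htp} equals the value $1/2$ of Assumption 2 when $\delta_{2K}=\delta_{3K}=1/3$. The absolute constant in Theorem~\ref{thm:firm} is large, and we have not optimized it.
\end{enumerate}

\paragraph{Computational Complexity Analysis}
The sum $\norm{\bp}_1$ in~\eqref{eq:T} is piecewise affine in $1/\ell$, so the level can be found by sorting. Hence $T$ rounds of \Firm{} take $\mathcal{O}(T(MN+N\ln N)\ln n_T)$ arithmetic operations. This is the same $T\ln T$ growth as for the agile version of \texttt{FTASL}.

With a QR factorization of $\Ph_S$, \Sticky{} takes $\mathcal{O}(MK)$ operations per round outside the while loop. The loop body runs at most $(K+1)(1+\log_2\vartheta_{T+1})$ times in total. On the event of Lemma~\ref{lem:DE}, the number of calls to \texttt{ALG} is thus $\mathcal{O}\big(K\ln(K(1+\kappa)m_T(\delta))\big)$. As a function of $T$ this is of order $\ln\ln\ln T$, whereas the lazy version of \texttt{FTASL} makes about $\log_2T$ calls.

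\section{Conclusion and Future Work}\label{sec:conclusion}
We have determined the minimax regret of realizable OSLA up to an absolute constant at every horizon, as well as its leading constant at long horizons. Efficient policies attain both. It remains open whether a deterministic efficient policy can match Theorem~\ref{thm:firm}, and how far the condition $\delta_{3K}\le1/3$ can be relaxed. Time-varying matrices and measurements without a common support, both raised in~\cite{source}, are not covered here.

\appendices
\section{Proof of Lemma~\ref{lem:ABC}}\label{app:firm}
\subsection{Preliminary estimates}
We use Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. The next lemma needs only Assumption 1.

\begin{lem}\label{lem:quad}
Let $\bP_t$ be a $\mathcal{G}_t$-measurable orthogonal projection of rank at most $k$, let $\bm a_t$ be a $\mathcal{G}_t$-measurable vector in its range, and let $\beta_t\in(0,\frac12)$ be deterministic. With probability at least $1-\delta$, for all $T$,
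\[
\sum_{t\le T}\beta_t\norm{\bm a_t+\bP_t\bw_t}^2\le\sum_{t\le T}\frac{\beta_t\,(k+\norm{\bm a_t}^2)}{1-2\beta_t}+\ln\frac1\delta .
\]
\end{lem}
\begin{proof}
The moment generating function of the non-central $\chi^2$ law gives
\[
\ln\EE\big[e^{\beta_t\norm{\bm a_t+\bP_t\bw_t}^2}\,\big|\,\mathcal{G}_t\big]\le-\frac k2\ln(1-2\beta_t)+\frac{\beta_t\norm{\bm a_t}^2}{1-2\beta_t}\le\frac{\beta_t(k+\norm{\bm a_t}^2)}{1-2\beta_t}.
\]
Now apply Ville's inequality.
\end{proof}

In the rest of this appendix $\delta_{3K}\le1/3$. Thus
\begin{equation}\label{eq:rip}
\tfrac23\norm{\bh}^2\le\norm{\Ph\bh}^2\le\tfrac43\norm{\bh}^2,\quad\norm{((\bI-\bG)\bh)_S}\le\tfrac13\norm{\bh}\quad\text{if }|S\cup\supp\bh|\le3K.
\end{equation}
Put $\rho_t=\lambda_t\sqrt K=48\sqrt{L_t/n_t}$. From~\eqref{eq:params} and $N\ge3K$ we have
\begin{equation}\label{eq:basic}
n_t\ge\max\{5,K,L_t\},\qquad\rho_t\le48,\qquad\sum_{t\le T}\frac1{n_t}\le\ln\Big(1+\frac TK\Big).
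\end{equation}

Let $\Pi(\bg)=\max_{|S|\le2K}\norm{\bP_S\bg}$. By~\cite[Lemma~1]{laurent}, $\PP(\chi_k^2\ge2k+3x)\le e^{-x}$ for $x>0$. A union bound gives, for $\bg\sim\mathcal{N}(\bm0,\bI)$,
\begin{equation}\label{eq:Pi}
\PP\big(\Pi(\bg)^2\ge4K+3x\big)\le(eN/K)^{2K}e^{-x}.
\end{equation}
Let $\mathcal{E}_t$ be the event that $\Pi(\bw_s)^2\le12L_s$ and $\Pi(\bW_s)^2\le12sL_s$ for all $1\le s\le t$, and let $\mathcal{E}=\bigcap_t\mathcal{E}_t$. Note that $\mathcal{E}_{t-1}\in\mathcal{G}_t$. Taking $x=2L_s$ in~\eqref{eq:Pi} gives $\PP(\mathcal{E}^c)\le2\sum_s(\delta/4s)^2\le\delta/4$. On $\mathcal{E}_t$, for all $|S|\le2K$,
\begin{equation}\label{eq:noise}
\norm{(\Ph^\top\bw_t)_S}\le4\sqrt{L_t},\qquad\norm{(\Ph^\top\bW_t)_S}\le4\sqrt{tL_t}.
\end{equation}

\subsection{The thresholding map}
Let $(\bx,\bp)=\mathcal{T}_\lambda(\bv)$ have level $\ell$. Checking the cases $|v_i|\le\ell$, $\ell<|v_i|<2\ell$ and $|v_i|\ge2\ell$ shows that
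\begin{equation}\label{eq:cases}
|x_i|\le|v_i|,\qquad|v_i-x_i|\le\ell(1-p_i),\qquad|x_i|=2\ell p_i\ \text{ if }p_i<1 .
\end{equation}

\begin{lem}\label{lem:prox}
For all $(\bx',\bp')\in\mathcal{D}$,
\begin{equation}\label{eq:prox}
H_\lambda(\bx',\bp')\ge H_\lambda(\bx,\bp)+\ip{\bv-\bx}{\bx'-\bx}-\tfrac14\norm{\bx'-\bx}^2+\sum_i(\lambda-|v_i|)_+|x_i'| .
\end{equation}
If $(\bx',\bp')=\mathcal{T}_\lambda(\bv')$, then $\norm{\bx-\bx'}^2\le2\ip{\bv-\bv'}{\bx-\bx'}$.
\end{lem}
\begin{proof}
Put $g_i=\lambda\sgn(x_i')$ if $|v_i|<\lambda$, and $g_i=v_i-x_i/2$ otherwise. In each case $x_i=2g_ip_i$. Also $|g_i|\le\ell$ if $p_i<1$, and $|g_i|\ge\ell$ if $p_i>0$. Completing the square, with $0/0=0$, we get
\[
\frac{(x_i')^2}{4p_i'}-g_ix_i'+\ell^2p_i'\ge(\ell^2-g_i^2)p_i'\ge(\ell^2-g_i^2)p_i=\frac{x_i^2}{4p_i}-g_ix_i+\ell^2p_i .
\]
Sum over $i$, and use $(\ell^2-\lambda^2)\norm{\bp'}_1\le(\ell^2-\lambda^2)K=(\ell^2-\lambda^2)\norm{\bp}_1$. This yields
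\[
H_\lambda(\bx',\bp')+\tfrac14\norm{\bx'}^2\ge H_\lambda(\bx,\bp)+\tfrac14\norm{\bx}^2+\ip{\bg}{\bx'-\bx}.
\]
Equivalently, $H_\lambda(\bx',\bp')\ge H_\lambda(\bx,\bp)+\ip{\bg-\bx/2}{\bx'-\bx}-\frac14\norm{\bx'-\bx}^2$. If $|v_i|\ge\lambda$, then $g_i-x_i/2=v_i-x_i$. Otherwise $x_i=0$ and $g_ix_i'\ge v_ix_i'+(\lambda-|v_i|)|x_i'|$. This proves~\eqref{eq:prox}. The last claim follows by adding~\eqref{eq:prox} to the same inequality with $\bv$ and $\bv'$ exchanged.
\end{proof}

\subsection{The inner iterations}
Call $\bx$ \emph{admissible} if $|\supp\bx\setminus\Lambda|\le\frac9{16}K$. The set $\Lambda$ and the supports of three admissible vectors together have at most $3K$ elements, so~\eqref{eq:rip} applies to them. Let $\ell_t$ be the level of $\mathcal{T}_{\lambda_t}(\bv_t)$, and put
\begin{gather*}
\zb_t=\frac1{n_t}\sum_{s<t}\bu_s,\qquad F_t=\supp\xb_t\setminus\Lambda,\qquad I_t=\Lambda\cup\{i:|v_{t,i}|>\tfrac34\lambda_t\},\\
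\eps_t=\bv_t-\xb_t-\Ph^\top(\bY_{t-1}/n_t-\Ph\xb_t).
\end{gather*}

\begin{lem}\label{lem:inner}
On $\mathcal{E}_{t-1}$ the following hold.
\begin{enumerate}
\item[(i)] $\xb_t$ is admissible and $\norm{\xb_t-\zb_t}\le\frac74\rho_t$. In particular, $\norm{\xb_t}\le85$.
\item[(ii)] $|I_t|\le2K$ and $\ell_t^2|F_t|\le\frac9{16}\rho_t^2$.
\item[(iii)] $\norm{(\eps_t)_S}\le96/n_t$ for $S=\Lambda\cup F_t\cup\supp\bx'$, whenever $\bx'$ is admissible.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{One iteration.} Suppose that an iteration of round $t$ starts from an admissible $\bx$ with $\norm{\bx-\zb_t}\le2\rho_t$. It thresholds the vector $\bv=\zb_t+\be$, where
\[
\be=(\bI-\bG)(\bx-\zb_t)+\Ph^\top\bW_{t-1}/n_t .
\]
By~\eqref{eq:rip} and~\eqref{eq:noise}, every set $F'$ with $|F'|\le K$ satisfies
\[
\norm{\be_{\Lambda\cup F'}}\le\tfrac23\rho_t+\tfrac1{12}\rho_t=\tfrac34\lambda_t\sqrt K .
\]
Since $\bv=\be$ off $\Lambda$, fewer than $K$ indices outside $\Lambda$ have $|v_i|>\frac34\lambda_t$.

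Let $(\bx^+,\bp)=\mathcal{T}_{\lambda_t}(\bv)$ have level $\ell$, and let $F=\supp\bx^+\setminus\Lambda$. Then $|F|<K$, so $\ell^2|F|\le\norm{\be_F}^2\le\frac9{16}\rho_t^2$. As $\ell\ge\lambda_t$, the vector $\bx^+$ is admissible. By~\eqref{eq:cases},
\[
\norm{\bx^+-\zb_t}\le\norm{\be_{\Lambda\cup F}}+\norm{(\bv-\bx^+)_\Lambda},\qquad
\norm{(\bv-\bx^+)_\Lambda}^2\le\ell^2\sum_{i\in\Lambda}(1-p_i).
\]
If $\ell=\lambda_t$, the last quantity is at most $\rho_t^2$. If $\ell>\lambda_t$, then $\norm{\bp}_1=|\Lambda|$, so it equals $\ell^2\sum_{i\in F}p_i\le\ell^2|F|\le\rho_t^2$. Hence $\norm{\bx^+-\zb_t}\le\frac74\rho_t$.

\emph{Induction over rounds.} Round $1$ starts from $\bm0=\zb_1$. For $t\ge2$ we have $\rho_{t-1}\le\sqrt{6/5}\,\rho_t$ and $\norm{\zb_t-\zb_{t-1}}\le2/n_t\le\rho_t/24$. Therefore (i) for round $t-1$ gives
\[
\norm{\xb_{t-1}-\zb_t}\le\big(\tfrac74\sqrt{6/5}+\tfrac1{24}\big)\rho_t\le2\rho_t .
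\]
The first step thus applies to every iteration, which proves (i) and (ii).

\emph{Convergence.} Let $\bx^{(0)},\dots,\bx^{(\tau_t)}$ be the iterates of round $t$. Then $\norm{\bx^{(1)}-\bx^{(0)}}\le4\rho_t$. The last claim of Lemma~\ref{lem:prox} and~\eqref{eq:rip} give $\norm{\bx^{(j+1)}-\bx^{(j)}}\le\frac23\norm{\bx^{(j)}-\bx^{(j-1)}}$. Since $\eps_t=(\bI-\bG)(\bx^{(\tau_t-1)}-\bx^{(\tau_t)})$, we obtain $\norm{(\eps_t)_S}\le2\rho_t(2/3)^{\tau_t}\le96/n_t$.
\end{proof}

\subsection{Upper bounding $A$}
Let $\bx$ attain $\OPT$. The vector $\bh=\bx-\bz_T^\star$ is $2K$-sparse, so on $\mathcal{E}$,
\[
A=\ip{\bW_T}{\Ph\bh}-\frac T2\norm{\Ph\bh}^2\le\frac{\Pi(\bW_T)^2}{2T}\le6L_T .
\]

\subsection{Upper bounding $B$}
We work on $\mathcal{E}$ and apply a be-the-leader argument~\cite{kalai} to
\[
\Psi_t(\bx,\bp)=\sum_{s<t}f_s(\bx)+\frac{n_1}2\norm{\Ph\bx}^2+n_tH_{\lambda_t}(\bx,\bp),\qquad\Psi_t^*=\Psi_t(\xb_t,\bp_t).
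\]
Since $n_t\lambda_t^2$ increases with $t$,
\begin{equation}\label{eq:step}
\Psi_{t+1}(\bx,\bp)\ge\Psi_t(\bx,\bp)+f_t(\bx)+\tfrac14V(\bx,\bp).
\end{equation}
The first two terms of $\Psi_t$ form a quadratic with Hessian $n_t\bG$ and gradient $-n_t\Ph^\top(\bY_{t-1}/n_t-\Ph\bx)$. Let $(\bx',\bp')\in\mathcal{D}$ with $\bx'$ admissible, and put $\bh=\bx'-\xb_t$. Off $I_t$ we have $h_i=x_i'$ and $\lambda_t-|v_{t,i}|\ge\lambda_t/4$. Hence~\eqref{eq:prox}, \eqref{eq:rip} and Lemma~\ref{lem:inner}(iii) give
\begin{align}
\Psi_t(\bx',\bp')-\Psi_t^*&\ge n_t\ip{\eps_t}{\bh}+\frac{n_t}2\norm{\Ph\bh}^2-\frac{n_t}4\norm{\bh}^2+\frac{n_t\lambda_t}4\norm{\bh_{I_t^c}}_1\nonumber\\
&\ge-96\norm{\bh}+\frac{n_t}{12}\norm{\bh}^2+12\sqrt{L_t}\norm{\bh_{I_t^c}}_1 .\label{eq:growth}
\end{align}

Take $(\bx',\bp')=(\xb_{t+1},\bp_{t+1})$. By convexity, \eqref{eq:noise} and $\norm{\bu_t-\xb_t}\le86$,
\begin{align*}
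f_t(\xb_t)-f_t(\xb_{t+1})&\le\ip{\Ph(\bu_t-\xb_t)+\bw_t}{\Ph\bh}\\
&\le\big(115+\norm{(\Ph^\top\bw_t)_{I_t}}\big)\norm{\bh}+4\sqrt{L_t}\norm{\bh_{I_t^c}}_1 .
\end{align*}
Combine this with~\eqref{eq:step} at $(\xb_{t+1},\bp_{t+1})$ and with~\eqref{eq:growth}. The $\ell_1$ term is absorbed by the one in~\eqref{eq:growth}, and maximizing over $\norm{\bh}$ gives
\begin{equation}\label{eq:onestep}
f_t(\xb_t)+\frac{V_{t+1}}4\le\Psi_{t+1}^*-\Psi_t^*+\frac3{n_t}\big(211+\norm{(\Ph^\top\bw_t)_{I_t}}\big)^2 .
\end{equation}

Next apply~\eqref{eq:growth} at time $T+1$ to the pair $(\bz_T^\star,\bm1_\Lambda)$, for which $V=0$. This gives
\[
\Psi_{T+1}^*\le\Psi_{T+1}(\bz_T^\star,\bm1_\Lambda)+c\le\sum_{t\le T}f_t(\bz_T^\star)+\tfrac23n_1+48^2L_{T+1}+c .
\]
Since $\xb_1=\bp_1=\bm0$, we have $\Psi_1^*=V_1=0$. Summing~\eqref{eq:onestep} therefore yields
\[
B\le cL_T+c\sum_{t\le T}\frac{1+\norm{\bP_{I_t}\bw_t}^2}{n_t}.
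\]
The set $I_t$ is $\mathcal{G}_t$-measurable. Apply Lemma~\ref{lem:quad} with $\bP_t=\bP_{I_t}$ on $\mathcal{E}_{t-1}$ and $\bP_t=\bm0$ otherwise, and with $k=2K$, $\bm a_t=\bm0$, $\beta_t=1/n_t$. On $\mathcal{E}$, outside an event of probability $\delta/4$, for all $T$,
\[
\sum_{t\le T}\frac{\norm{\bP_{I_t}\bw_t}^2}{n_t}\le\sum_{t\le T}\frac{4K}{n_t}+\ln\frac4\delta .
\]
The bound on $B$ now follows from~\eqref{eq:basic}.

\subsection{Upper bounding $C$}
Let $\bm\eta_t=\bx_t-\xb_t$ be the rounding error, and define
\[
\bm\zeta_t=\frac{\Ph^\top(\bI-\bP_\Lambda)\bW_{t-1}}{n_t},\quad
\xi_{t,i}=\Big(|\zeta_{t,i}|-\frac{\lambda_t}{12}\Big)_+,\quad
\Xi_t=\max_{|S|\le K}\norm{(\bm\xi_t)_S},\quad s_t=\Xi_t+\frac{96}{n_t}.
\]
The next lemma is the key estimate. Apart from the effect of the noise, false indices arise only from true indices with $p_i<1$, and those true indices leave room for the rounding.

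\begin{lem}\label{lem:var}
On $\mathcal{E}_{t-1}$ we have $\norm{\bm\eta_t}\le102$ and $\EE[\norm{\bm\eta_t}^2\mid\mathcal{G}_t]\le\frac13V_t+576s_t^2$.
\end{lem}
\begin{proof}
We drop the index $t$ and use $S=\supp\xb$, $d$, $Q$ and $q_i$ from~\eqref{eq:q}. We may assume $d>0$, since otherwise $\bm\eta=\bm0$. Note that $d\le|F|$ and $1-q_i\ge p_i$.

If $q_i>0$, then $|\bar x_i|=2\ell p_i$ by~\eqref{eq:cases}. So each of the $d$ deleted entries has $\eta_i^2\le4\ell^2$. Each retained entry has $|\eta_i|=|\bar x_i|q_i/(1-q_i)\le2\ell q_i$. Since $\sum q_i^2\le d$, Lemma~\ref{lem:inner}(ii) gives $\norm{\bm\eta}^2\le8\ell^2d\le\frac92\rho^2\le102^2$.

We now bound $|F|$ more precisely. Let $\bx^o$ be supported in $\Lambda$ with $\Ph\bx^o=\bP_\Lambda\bY_{t-1}/n_t$. Put $\bh=\xb-\bx^o$ and $\bm r=(\bv-\xb)_\Lambda$. By the definition of $\eps$,
\[
\bv-\bx^o=\bm\zeta+\be,\qquad\text{where }\be=(\bI-\bG)\bh+\eps\text{ and }\bm\zeta_\Lambda=\bm0 .
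\]
Let $\bm a=(\bv-\bx^o)_{\Lambda\cup F}$. For $i\in\Lambda$ we have $a_i=e_i$. For $i\in F$ we have $|a_i|=|v_i|>\lambda$, so that $\frac{11}{12}|a_i|\le|v_i|-\frac\lambda{12}\le\xi_i+|e_i|$. By~\eqref{eq:rip} and Lemma~\ref{lem:inner}(iii),
\[
\tfrac{11}{12}\norm{\bm a}\le\norm{\be_{\Lambda\cup F}}+\Xi\le\tfrac13\norm{\bh}+s .
\]
On the other hand, $\bh_\Lambda=\bm a_\Lambda-\bm r$ and $|h_i|\le|a_i|$ on $F$, so $\norm{\bh}\le\norm{\bm a}+\norm{\bm r}$. Thus $\norm{\bm a}\le\frac47\norm{\bm r}+\frac{12}7s$. The Cauchy--Schwarz inequality and~\eqref{eq:cases} give
\[
\ell^2|F|\le\norm{\bm a}^2\le\tfrac13\norm{\bm r}^2+144s^2\le\frac{\ell^2}3\sum_{i\in\Lambda}(1-p_i)+144s^2 .
\]
With $k_0=|\Lambda\setminus S|$, we have $d=|F|-k_0$ and $\sum_{i\in\Lambda}(1-p_i)\le Q+k_0$. Hence
\[
\frac dQ\le\frac13+\frac{144s^2}{\ell^2Q}.
\]
Finally, $V=4\ell^2\sum_{i\in S}p_i(1-p_i)\le4\ell^2Q$, and therefore
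\[
\EE[\norm{\bm\eta}^2\mid\mathcal{G}_t]=\sum_{i\in S}\frac{\bar x_i^2q_i}{1-q_i}\le\frac dQ\,V\le\frac V3+576s^2 .\qedhere
\]
\end{proof}

In particular, $\norm{\bx_t}\le85+102=187$ on $\mathcal{E}$. Now let
\[
X_t=f_t(\bx_t)-f_t(\xb_t)=\tfrac12\norm{\Ph\bm\eta_t}^2+\ip{\Ph(\xb_t-\bu_t)-\bw_t}{\Ph\bm\eta_t},
\]
and let $\mu=10^{-6}$. Integrating out $\bw_t$ gives $\EE[e^{\mu X_t}\mid\mathcal{G}_t]=\EE[e^{\mu Z_t}\mid\mathcal{G}_t]$, where
\[
Z_t=\tfrac{1+\mu}2\norm{\Ph\bm\eta_t}^2+\ip{\Ph(\xb_t-\bu_t)}{\Ph\bm\eta_t}.
\]
On $\mathcal{E}_{t-1}$ we have $|Z_t|\le\frac43(102+86)\norm{\bm\eta_t}\le251\norm{\bm\eta_t}$, so $|\mu Z_t|\le1$. Use $e^z\le1+z+z^2$ for $|z|\le1$, together with $\EE[\bm\eta_t\mid\mathcal{G}_t]=\bm0$. Since $\frac23(1+\mu)+251^2\mu\le\frac34$, we obtain
\[
\ln\EE[e^{\mu X_t}\mid\mathcal{G}_t]\le\tfrac34\mu\,\EE[\norm{\bm\eta_t}^2\mid\mathcal{G}_t]\le\mu\big(\tfrac14V_t+432s_t^2\big).
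\]
Thus $\exp\big(\mu\sum_{t\le T}\bm1_{\mathcal{E}_{t-1}}(X_t-V_t/4-432s_t^2)\big)$ is a supermartingale. By Ville's inequality, on $\mathcal{E}$ and outside an event of probability $\delta/4$, for all $T$,
\begin{equation}\label{eq:C}
C\le432\sum_{t\le T}s_t^2+\frac1\mu\ln\frac4\delta\le864\sum_{t\le T}\Xi_t^2+cL_T .
\end{equation}

It remains to bound $\sum_t\Xi_t^2$. If $\zeta$ is a centered Gaussian with variance at most $\nu$ and $a\ge0$, then
\[
\EE(|\zeta|-a)_+^2\le\int_0^\infty4y\,e^{-(a^2+y^2)/(2\nu)}\,dy=4\nu e^{-a^2/(2\nu)}.
\]
For $\zeta_{t,i}$ we may take $\nu=4/(3n_t)$. With $a=\lambda_t/12$ we get $a^2/(2\nu)=6L_t/K\ge\ln(N/K)$. Summing over all $N$ indices gives $\EE\,\Xi_t^2\le6K/n_t$.

Next, $\Xi_t$ is a $(\sqrt{4/3}/n_t)$-Lipschitz function of $\bW_{t-1}$. Hardy's inequality, $\sum_t(\frac1t\sum_{s\le t}a_s)^2\le4\sum_ta_t^2$, shows that $\varphi=(\sum_{t\le T}\Xi_t^2)^{1/2}$ is a $\sqrt{16/3}$-Lipschitz function of $(\bw_1,\dots,\bw_T)$. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b\sqrt{2x}$ with probability at most $e^{-x}$~\cite{blm}. Take $x=2L_T$ and a union bound over $T$. Outside an event of probability $\delta/4$, for all $T$,
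\[
\sum_{t\le T}\Xi_t^2\le2\EE\varphi^2+43L_T\le12K\ln(1+T/K)+43L_T .
\]
With~\eqref{eq:C}, this bounds $C$. We have excluded four events, each of probability at most $\delta/4$, so Lemma~\ref{lem:ABC} is proved.\hfill$\square$

\section{Proof of Lemma~\ref{lem:DE}}\label{app:sticky}
Let $\omega=\max\{1,\max_{t\le T}\norm{\bW_t}/\sqrt t\}$. Doob's maximal inequality for the submartingale $\exp(\norm{\bW_t}^2/(4n))$, $t\le n$, gives
\[
\PP\Big(\max_{n/2<t\le n}\norm{\bW_t}^2/t>x\Big)\le2^{M/2}e^{-x/8}.
\]
Sum this over $n=2^j$ with $0\le j\le\lceil\log_2T\rceil$. There are at most $\log_2(4T)$ terms, so $\omega^2\le m_T(\delta)$ with probability at least $1-\delta/2$.

\subsection{Upper bounding $E$}
Put $\omega'=(1+\kappa)\omega$ and $\vartheta^*=4\sqrt K\omega'$. Let $t\le T$. By Assumption 2, the estimate $\hat{\bz}$ of round $t$ satisfies $\sqrt t\norm{\hat{\bz}-\bz_t^\star}\le\omega'$. Also $\norm{\by_t}\le\sqrt2+2\omega\sqrt t\le\vartheta^*\sqrt t$.

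Suppose that the loop body is entered in round $t$ with $\vartheta\ge\vartheta^*$ and $S\subset\Lambda$. Then
\[
\vartheta^*<\frac{\norm{(\bI-\bP_S)\bY_t}}{\sqrt t}\le\sqrt{2t}\norm{(\bz_t^\star)_{\Lambda\setminus S}}+\omega .
\]
So some $i\in\Lambda\setminus S$ has $\sqrt t|z_{t,i}^\star|>3\omega'/\sqrt2>2\omega'$. It follows that $|S|<K$, and that $\sqrt t|\hat z_i|>\omega'\ge\sqrt t|\hat z_j|$ for all $j\notin\Lambda$. The policy therefore adds an index of $\Lambda$ and keeps $\vartheta$.

Every new value of $\vartheta$ starts with $S=\emptyset$, so a threshold $\vartheta\ge\vartheta^*$ is never doubled in the first $T$ rounds. Hence
\begin{equation}\label{eq:theta}
\vartheta_{T+1}^2\le(2\vartheta^*)^2=64K(1+\kappa)^2\omega^2 .
\end{equation}

The exit condition of the loop, in rounds $t-1$ and $t$, gives
\[
\norm{(\bI-\bP_{S_t})\bY_t}\le\vartheta_t\sqrt{t-1}+\norm{\by_t}\le2\vartheta_{t+1}\sqrt t .
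\]
By~\eqref{eq:OPTS}, $\OPT_t(S_t)-\OPT_t(S_{t+1})\le2\vartheta_{t+1}^2$, and the difference is zero if round $t$ does not enter the loop. Rounds that enter the loop and end with the same threshold end with distinct values of $|S|$. There are thus at most $K+1$ of them for each threshold. The exit condition also gives $\OPT_T(S_{T+1})-\OPT\le\vartheta_{T+1}^2/2$. Since the thresholds are powers of two,
\[
E\le\Big(\frac83(K+1)+\frac12\Big)\vartheta_{T+1}^2\le6K\vartheta_{T+1}^2 .
\]
With~\eqref{eq:theta}, this proves the bounds on $E$ and $\vartheta_{T+1}$.

\subsection{Upper bounding $D$}
Apply Lemma~\ref{lem:quad} with $\bP_t=\bP_{S_t}$, $\bm a_t=\bP_{S_t}(\Ph\bu_t-\bb_{t-1})$ and $\beta_t=1/(4t)$. With probability at least $1-\delta/2$,
\[
D\le\sum_{t\le T}\frac{K+\norm{\bm a_t}^2}{2t-1}+2\ln\frac2\delta .
\]
We have $\gamma_t\le3$ and $\norm{\bm a_1}\le\gamma_1$. For $t\ge2$, $\norm{\bm a_t}\le\gamma_t+\omega/\sqrt{t-1}$, so $\norm{\bm a_t}^2\le\gamma_t^2+7\omega^2/\sqrt{t-1}$. The series $\sum_t(\frac1{2t-1}-\frac1{2t})$ and $\sum_tt^{-3/2}$ converge, whence
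\[
D\le\frac K2\ln T+\frac{\Gamma_T}2+c(K+\omega^2)+2\ln\frac2\delta .
\]
Since $\delta_K<1$ forces $K\le M$, the bound on $D$ follows.

\subsection{Upper bounding $\Gamma_T$}
Let $\Sigma_n=\sum_{t\le n}\norm{\Ph(\bu_t-\bz_n^\star)}^2$. Then $\Sigma_1=0$, $\Sigma_n\le n\sigma_K$, and $\Sigma_t-\Sigma_{t-1}=\frac{t-1}t\gamma_t^2$. For $T\ge2$, summation by parts gives
\[
\sum_{t=2}^T\frac{\gamma_t^2}t=\frac{\Sigma_T}{T-1}+\sum_{t=2}^{T-1}\frac{\Sigma_t}{t(t-1)}\le\sigma_K\Big(1+\sum_{t=1}^{T-1}\frac1t\Big)\le\sigma_K(2+\ln T).
\]
Adding $\gamma_1^2\le\sigma_K$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Dependence on the horizon}
As in~\cite{liu}, we use the van Trees inequality~\cite{gill}, in the following form. Let $\theta$ have the density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$, whose Fisher information is $J=\pi^2/h^2$. Suppose that, given $\theta$, we observe $n\ge0$ i.i.d.\ samples from a regular exponential family with natural parameter $\theta$ and Fisher information $I(\theta)$. Then, for every smooth $\psi$ and every estimator $\hat\psi$,
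\begin{equation}\label{eq:vt}
\EE(\hat\psi-\psi(\theta))^2\ge\frac{(\EE\psi'(\theta))^2}{n\,\EE I(\theta)+J}.
\end{equation}

Choose $\Lambda$ and a unit vector $\bv$ supported in $\Lambda$ with $\norm{\Ph\bv}^2=\sigma_K$. Extend $\be_1=\Ph\bv/\sqrt{\sigma_K}$ to an orthonormal basis $\be_1,\dots,\be_K$ of the range of $\Ph_\Lambda$. Put
\[
h=\varepsilon\sqrt{(1-\delta_K)/K},\qquad a=(1-\varepsilon)\sqrt{\sigma_K}.
\]
Draw $\theta_1,\dots,\theta_K$ independently from the density above. Given $\bm\theta$, draw i.i.d.\ signs $r_t$ with $\PP(r_t=\pm1\mid\bm\theta)=e^{\pm a\theta_1}/(2\cosh a\theta_1)$. Define $\bu_t$, supported in $\Lambda$, by
\[
\Ph\bu_t=\sum_{j=1}^K\theta_j\be_j+ar_t\be_1 .
\]
Then $\norm{\bu_t}\le h\sqrt{K/(1-\delta_K)}+a/\sqrt{\sigma_K}=1$.

Given $\bm\theta$, the measurements are i.i.d. For $j\ge2$, the coordinate $\ip{\by_t}{\be_j}$ has law $\mathcal{N}(\theta_j,1)$. With $\phi$ the standard normal density, $\ip{\by_t}{\be_1}$ has the density
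\[
y\mapsto\frac{e^{\theta_1y-\theta_1^2/2}}{\cosh a\theta_1}\cdot\frac{\phi(y-a)+\phi(y+a)}2 .
\]
Each coordinate thus follows a natural exponential family with mean $\psi_j(\theta_j)$ and Fisher information $\psi_j'(\theta_j)$. Here $\psi_1(\theta)=\theta+a\tanh a\theta$, and $\psi_j(\theta)=\theta$ for $j\ge2$. Let $\iota_j=\EE\psi_j'(\theta_j)\ge1$. Since $a^2h^2\le\varepsilon^2$,
\[
\iota_1\ge1+a^2(1-a^2h^2)\ge1+(1-\varepsilon)^3\sigma_K .
\]

The vector $\bar{\bu}=\EE[\bu_1\mid\bm\theta]$ is $K$-sparse, so
\[
\EE R_T\ge\sum_{t\le T}\EE[f_t(\bx_t)-f_t(\bar{\bu})]=\frac12\sum_{t\le T}\EE\norm{\Ph\bx_t-\Ph\bar{\bu}}^2 .
\]
The pair formed by $\theta_j$ and the $j$th coordinates of the measurements is independent of all other coordinates and of the learner's draws. We may therefore condition on the latter and apply~\eqref{eq:vt} to the estimator $\ip{\Ph\bx_t}{\be_j}$ of $\psi_j(\theta_j)$. This gives
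\[
\EE R_T\ge\frac12\sum_{j=1}^K\sum_{t=1}^T\frac{\iota_j^2}{(t-1)\iota_j+J}\ge\frac12\sum_{j=1}^K\sum_{t=1}^T\frac{\iota_j}{t-1+J}\ge\frac{\sum_j\iota_j}2\ln\Big(1+\frac TJ\Big).
\]
The signal sequence is independent of the noise and of the learner's draws, so the supremum over deterministic sequences is at least this average. This proves~\eqref{eq:lower}. For $\varepsilon=1$ we have $a=0$, and the sequence is constant.

\subsection{Dependence on the dimension}
Let $\delta_{3K}\le1/3$ and $\bu_t=\bm0$ for all $t$. The sum in~\eqref{eq:zero} then has non-negative expectation, so
\[
\EE R_T\ge\tfrac12\,\EE\max_{|S|\le K}\norm{\bP_S\bg}^2,\qquad\bg\sim\mathcal{N}(\bm0,\bI).
\]
Take $K$ disjoint blocks of $m=\lfloor N/K\rfloor\ge3$ indices. Consider the $(2m)^K$ unit vectors that have one entry $\pm K^{-1/2}$ in each block and are zero elsewhere. At most $2^K(2m)^{K/2}$ of them differ from a given one in fewer than $K/2$ blocks. A greedy choice therefore yields a subset $\mathcal{X}$ with $|\mathcal{X}|\ge(m/2)^{K/2}$ and pairwise distances at least $1$.

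By~\eqref{eq:rip}, the points of $\Ph\mathcal{X}$ have norms at most $\sqrt{4/3}$ and pairwise distances at least $\sqrt{2/3}$. Sudakov's inequality~\cite{blm} states that $\EE\max_{\bm a\in\mathcal{A}}\ip{\bg}{\bm a}\ge cr\sqrt{\ln|\mathcal{A}|}$ for every finite set $\mathcal{A}$ with pairwise distances at least $r$. Hence
\[
\sqrt{4/3}\;\EE\max_{|S|\le K}\norm{\bP_S\bg}\ge\EE\max_{\bx\in\mathcal{X}}\ip{\bg}{\Ph\bx}\ge c\sqrt{K\ln(eN/K)} .
\]
Jensen's inequality completes the proof.\hfill$\square$

\end{document}
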